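\documentclass{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\tilde{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vk}{\mathbf{k}}

\begin{document}

\title{On the optimal constant for amortized regret in every interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Panigrahy and Popat showed that a sequence of bits can be predicted so that, for every partition of the sequence into intervals, the regret amortizes to $\alpha\sqrt{x}$ per interval of length $x$. They proved this for a constant $\alpha<10$, and their experiments gave values near $2.1$. We prove it for $\alpha=3.26$, with a deterministic algorithm that does not know the length $T$ of the sequence and uses $O(\log t)$ operations at step $t$. We also show that the best constant for length $T$ converges to a limit $\alpha^*$, with error $O(1/\log T)$, and that $\alpha^*>2.2$. The constant $\alpha^*$ is achievable without knowing $T$. When $T$ is known, every larger constant is achievable deterministically with $O(\log^2 T)$ operations per step.
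\end{abstract}

\section{Introduction}

In the bit prediction game, bits $b_1,b_2,\ldots\in\{-1,1\}$ are revealed in order. Before $b_t$ is revealed, an algorithm places a bet $\bt_t\in[-1,1]$. Its \emph{payoff} after $T$ steps is
$$A_T:=\sum_{t\le T}b_t\bt_t .$$
Write $|X|$ for the length of a sequence $X$ and $h(X)$ for the sum of its entries. The better of the two constant bets earns $|h(X)|$. Cover \cite{cover} showed that one can come within $(\sqrt{2/\pi}+o(1))\sqrt T$ of this, and no closer. Panigrahy and Popat \cite{PP} introduced a stronger benchmark, which also rewards trends that last for only part of the sequence.

\begin{definition}[Interval payoff function \cite{PP}]
$$P_\alpha(X):=\max\sum_{i=1}^n\Big(|h(X_i)|-\alpha\sqrt{|X_i|}\Big),$$
where the maximum is over all $n$ and all ways of cutting $X$ into consecutive nonempty intervals $X_1,\ldots,X_n$.
\end{definition}

Call $P_\alpha$ \emph{feasible} for length $T$ if some algorithm has $A_T\ge P_\alpha(X)$ for all $X\in\{-1,1\}^T$, and let $\alpha_0(T)$ be the least such $\alpha$. Randomization does not lower $\alpha_0(T)$, since a random bet can be replaced by its mean. The main theorem of \cite{PP} says that
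$$\alpha^*:=\sup_T\alpha_0(T)<10 .$$
The bound stated there is $2.8\sqrt2/(\sqrt2-1)\approx9.56$. We reduce it to about a third of that value.

\begin{theorem}[Main Theorem]\label{main}
There is a deterministic algorithm with $A_T\ge P_{3.26}(b_1\ldots b_T)$ for all $T\ge1$ simultaneously. This holds for arbitrary real inputs $b_t\in[-1,1]$.
\end{theorem}

For two experts with payoffs $b_{1t},b_{2t}\in[0,1]$, take $b_t=b_{1t}-b_{2t}$ and follow the first expert with probability $(1+\bt_t)/2$. For every partition, the expected payoff is then at least
$$\sum_i\Big(\max_{j\in\{1,2\}}\sum_{t\in X_i}b_{jt}-1.63\sqrt{|X_i|}\Big).$$

The next theorem shows that $3.26$ is within a factor $1.5$ of the optimal constant, and that ignorance of $T$ does not change the optimal constant.

\begin{theorem}[Appendix \ref{sec:limit}]\label{limit}
\begin{enumerate}
\item[(a)] $0\le\alpha^*-\alpha_0(T)\le C/\log T$ for an absolute constant $C$ and all $T\ge2$. In particular, $\alpha^*$ is a computable number.
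\item[(b)] A single deterministic algorithm has $A_T\ge P_{\alpha^*}(b_1\ldots b_T)$ for all bit sequences and all $T$.
\item[(c)] $\alpha^*>2.2$.
\end{enumerate}
\end{theorem}

Thus the estimate $2.1$, obtained in \cite{PP} from simulations with $T\le2000$, is below the limit. We do not determine the exact value of $\alpha^*$.

\medskip\noindent{\bf Algorithm and running time:}
The efficient algorithms of \cite{PP} are randomized, need to know $T$, and use $O(T^4)$ preprocessing. The algorithm of Theorem \ref{main} needs no preprocessing. Step $t$ consists of $O(\log t)$ operations, each of which is an arithmetic operation on reals or the maximization of an explicit concave function of two variables. One can also come arbitrarily close to the optimal constant.

\begin{theorem}[Section \ref{sec:near}]\label{near}
For every $\epsilon>0$ there is a deterministic algorithm that, given $T$, achieves $P_{\alpha^*+\epsilon}$ on bit sequences of length $T$. It uses $O((\epsilon^{-1}+\log T)\log T)$ operations per step and a table that depends only on $\epsilon$.
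\end{theorem}

The size of the table is doubly exponential in $1/\epsilon$, so this last algorithm is not meant to be practical.

\subsection{Related work}

Apart from \cite{PP}, the closest work is the RESET algorithm of Pasteris, Hicks, Mavroudis and Herbster \cite{reset}. It is deterministic, has logarithmic overhead per step, and has regret $O(\sum_i\sqrt{|X_i|})$ on all partitions in general online convex optimization. The coefficient proved there exceeds $13$ for losses in $[0,1]$, which corresponds to $\alpha>26$. We know of no earlier improvement on the constant of \cite{PP}. Fixed Share \cite{HW} and strongly adaptive algorithms \cite{DGS,JOWW} lose logarithmic factors against this benchmark.

For a single interval, Harvey, Liaw, Perkins and Randhawa \cite{HLPR} showed that an unknown horizon raises the optimal constant from $\sqrt{2/\pi}\approx0.798$ to about $1.307$. By Theorem \ref{limit}, amortized regret has no such gap. As in \cite{cover,HLPR}, our bets are discrete derivatives of a potential. As in \cite{HLPR}, our lower bound uses stopping times $\tau$ with $\E\sqrt\tau<\infty$.

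The idea of combining predictors along a chain of geometric time scales appears in \cite{KP,reset}. Work functions, and regularizers nested along a tree, are standard tools for metrical task systems \cite{BCLL,CL}. Averaging over shifts of a geometric grid is also a standard device. The new ingredients in Theorem \ref{main} are the mixing rule and its drift invariant. Other borrowed tools are credited where they are used.

\subsection{Overview of the proof}

A square root is a minimum of linear functions: $2\sqrt{f\kappa\ell}=\min_c(fc+\kappa\ell/c)$. We therefore compete with an offline player who chooses a sign and a scale $c$ for each interval, and pays a fee $fc$ together with a rent $\kappa/c$ per step. The scales are restricted to a geometric grid of ratio $9$. Averaging over shifts of the grid reduces the cost of this restriction to a factor of about $1.214$.

For each scale and sign we record the best score of an offline player who is currently in that state. A potential merges these scores, starting from the smallest scale. At each scale it takes a smoothed maximum of three numbers: the two scores at that scale and the potential of all smaller scales. We prove two facts about it. First, the fees are large enough that a change of state by the offline player does not move the potential (Lemma \ref{raise}). Second, the rent pays for the curvature of the potential (Lemma \ref{drift}). The second fact is proved by induction over scales. Each scale hands a surplus to the next, and the surplus is largest when its own bet is near $\pm1$, which is when the next scale needs it most.

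For Theorems \ref{limit}(a) and \ref{near}, we rescale an optimal algorithm for a fixed horizon so that it covers a window of $L$ consecutive scales, and average over all windows. Losses occur only near the two ends of a window, so the constant grows by $O(1/L)$. For the lower bound, we cut a Brownian path at turning points chosen by a scale invariant rule.

\section{Proof of Main theorem}\label{sec:main}

In this section $T$ is known. Section \ref{sec:any} removes this assumption.

\subsection{Preliminaries}

For $x,p\in[-1,1]$ and $s\in[0,1]$ put
$$a_1(x)=\tfrac{41}{16}-x^2,\qquad a_2(s)=\min\{a_1(s),\,7-\tfrac{20}{3}s\},\qquad d(p)=\tfrac{41}{128}+p^2 .$$
The minimum is attained by the first term for $s\le3/4$ and by the second for $s\ge3/4$. Define $r_1$ on $[-1,1]$ and $r_2$ on $[0,1]$ by
$$r_i''=\frac1{2a_i},\qquad r_i(0)=r_i'(0)=0 .$$
Both $r_i''$ are Lipschitz and at least $1/6$. Moreover $r_1$ is even and $r_2''\ge r_1''$ on $[0,1]$. Let
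$$\rho=r_1(1)+r_2(1),\quad \omega=\int_0^1u\,(r_1''+r_2'')(u)\,du,\quad f=0.5605,\quad \kappa=\tfrac{369}{128}+\tfrac13 .$$
Since $\rho=\int_0^1(1-u)(r_1''+r_2'')(u)\,du$, direct integration gives
\begin{align}
\rho+\tfrac98\omega
&=\int_0^1\frac{1+u/8}{2a_1(u)}\,du+\int_0^{3/4}\frac{1+u/8}{2a_1(u)}\,du+\int_{3/4}^1\frac{3(1+u/8)}{2(21-20u)}\,du\nonumber\\
&=\frac1{\sqrt{41}}\ln\frac{(\sqrt{41}+4)(\sqrt{41}+3)}{(\sqrt{41}-4)(\sqrt{41}-3)}+\frac1{32}\ln\frac{41^2}{800}+\frac{3(181\ln6-5)}{6400}\nonumber\\
&<0.38758+0.02321+0.14968<f .\label{fee}
\end{align}

\begin{definition}[Smoothed maximum]
For a probability vector $w=(w_0,w_+,w_-)$ write $x=w_+-w_-$, $s=w_++w_-$ and $R(w)=r_1(x)+r_2(s)$. For $c>0$ and $y=(y_0,y_+,y_-)$ let
$$G_c(y):=\max_w\ \{\langle w,y\rangle-cR(w)\}.$$
We allow $y_0=-\infty$, meaning that the maximum is restricted to $w_0=0$.
\end{definition}

The function $G_c$ is convex and nondecreasing. Adding a constant to all its arguments adds that constant to its value. Testing the vertices of the simplex, and using $R\ge0$, we get
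\begin{equation}\label{sandwich}
\max\{y_0,\ y_+-\rho c,\ y_--\rho c\}\le G_c(y)\le\max_iy_i .
\end{equation}

\begin{lemma}\label{support}
If $w$ attains $G_c(y)$ and $w_i>0$, then $y_i\ge y_0$ and $y_i\ge G_c(y)-\omega c$.
\end{lemma}
\begin{proof}
The partial derivatives of $R$ at $w$ are $R_0=0$ and $R_\pm=r_2'(s)\pm r_1'(x)$. They are nonnegative, because $|x|\le s$ and $r_2''\ge r_1''$. By optimality there is a $\lambda$ with $y_j-cR_j\le\lambda$ for all $j$, with equality when $w_j>0$. Hence $y_0\le\lambda\le y_i$. Also
$$G_c(y)=\lambda+c\,[\,xr_1'(x)-r_1(x)+sr_2'(s)-r_2(s)\,]\le\lambda+\omega c,$$
since $vr_j'(v)-r_j(v)=\int_0^{|v|}ur_j''(u)\,du$. \qed
\end{proof}

\begin{lemma}\label{poly}
If $|x|\le s\le1$, $|p|\le1$ and $u=1-s$, then
$$a_1(x)+a_2(s)p^2+d(x+up)\le\kappa s+9u\,d(p).$$
\end{lemma}
\begin{proof}
We have $\frac{41}{16}+\frac{41}{128}=9\cdot\frac{41}{128}=\frac{369}{128}$, so the claim reduces to $Qp^2+2xup\le s/3$, where $Q=a_2(s)+u^2-9u$. It suffices to treat $x=s$ and $0\le p\le1$.

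If $u\le1/4$, then $a_2(s)=(1+20u)/3$, so $Q=(1-7u+3u^2)/3\le s/3-2su$. Therefore
$$Qp^2+2sup\le s\Big(\frac{p^2}3+\frac{p(1-p)}2\Big)=\frac s3-\frac{s(1-p)(2-p)}6\le\frac s3 .$$

If $u\ge1/4$, then $a_2(s)=\frac{25}{16}+2u-u^2$, so $Q=\frac{25}{16}-7u\le-\frac34u$. Maximizing over $p$ and using $su\le1/4$ gives $Qp^2+2sup\le\frac43s^2u\le s/3$. \qed
\end{proof}

\subsection{Proof}

Fix a shift $\theta\in[0,1)$ and scales $c_j=9^{j-1+\theta}$ for $0\le j\le J$. A \emph{state} is a real vector $z=(z_{j,\sigma})$ indexed by levels $0\le j\le J$ and signs $\sigma=\pm1$. Define
$$\Phi_{-1}=-\infty,\qquad\Phi_j(z)=G_{c_j}(\Phi_{j-1}(z),z_{j,+},z_{j,-}),\qquad\Phi=\Phi_J ,$$
$$V(z)=\max_{j,\sigma}\,(z_{j,\sigma}-fc_j).$$
The potential $\Phi$ is convex and nondecreasing, and commutes with adding a constant. In particular it is $1$-Lipschitz in the maximum norm. By \eqref{sandwich}, $\Phi_j\ge\Phi_{j-1}$, $\Phi\ge V$ and $\Phi(0)\le0$.

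\begin{lemma}\label{raise}
Let $z'_{j,\sigma}=\max\{z_{j,\sigma},V(z)\}$. Then $\Phi(z')=\Phi(z)$.
\end{lemma}
\begin{proof}
Write $V=V(z)$, and suppose that this maximum is attained at level $k$. By \eqref{sandwich} and \eqref{fee},
\begin{equation}\label{gap}
\Phi_k(z')\ge V+(f-\rho)c_k>V+\tfrac98\omega c_k>V+\omega(c_0+\cdots+c_k).
\end{equation}
Let $w^{j}$ be the maximizer in the definition of $\Phi_j(z')$, and put $W_{j,\sigma}=w^j_\sigma\prod_{i>j}w^i_0$. Using the same weights at $z$ shows that
$$\Phi(z)\ge\Phi(z')+\sum_{j,\sigma}W_{j,\sigma}(z_{j,\sigma}-z'_{j,\sigma}).$$
Suppose $W_{j,\sigma}>0$. If $j>k$, Lemma \ref{support} gives $z'_{j,\sigma}\ge\Phi_{j-1}(z')\ge\Phi_k(z')$. If $j\le k$, the same lemma at levels $j,\ldots,k$ gives $z'_{j,\sigma}\ge\Phi_k(z')-\omega(c_j+\cdots+c_k)$. In both cases $z'_{j,\sigma}>V$ by \eqref{gap}, so $z'_{j,\sigma}=z_{j,\sigma}$. Thus the sum vanishes and $\Phi(z)\ge\Phi(z')$. The reverse inequality is monotonicity. \qed
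\end{proof}

Let $\ve$ and $\vk$ be the vectors with entries $\ve_{j,\sigma}=\sigma$ and $\vk_{j,\sigma}=\kappa/c_j$.

\begin{lemma}\label{drift}
For every state $z$, $\ \frac12\Phi(z+\ve-\vk)+\frac12\Phi(z-\ve-\vk)\le\Phi(z)$.
\end{lemma}
\begin{proof}
In this proof the constants in $O(\cdot)$ may depend on the scales, but not on the state.

\emph{Expansion of $G_c$.} Let $w$, with coordinates $x,s$, attain $G_c(y)$. For an increment $\Delta$ put $\epsilon_1=(\Delta_+-\Delta_-)/2$ and $\epsilon_2=(\Delta_++\Delta_-)/2-\Delta_0$. Every admissible $w'$, with coordinates $x',s'$, satisfies $\langle w'-w,y-c\nabla R(w)\rangle\le0$. Its objective value at $y+\Delta$ is therefore at most
$$G_c(y)+\langle w,\Delta\rangle+[\epsilon_1(x'-x)-cD_1(x',x)]+[\epsilon_2(s'-s)-cD_2(s',s)],$$
where $D_i(v',v)=r_i(v')-r_i(v)-r_i'(v)(v'-v)$. As $r_i''\ge1/6$, the $i$th bracket is negative unless $|v'-v|=O(|\epsilon_i|)$. In that range $D_i(v',v)=(v'-v)^2/(4a_i(v))+O(|\epsilon_i|^3)$. Hence
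\begin{equation}\label{taylor}
G_c(y+\Delta)\le G_c(y)+\langle w,\Delta\rangle+\frac{a_1(x)\epsilon_1^2+a_2(s)\epsilon_2^2}{c}+O(\|\Delta\|^3).
\end{equation}
When $y_0=-\infty$ we have $s=s'=1$, and the $\epsilon_2$ term is absent.

\emph{Small steps.} We claim that for every $j$ and $z$ there is a $p_j=p_j(z)\in[-1,1]$ such that, for $|\delta|\le1$,
\begin{equation}\label{invariant}
\Phi_j(z+\delta\ve-\delta^2\vk)\le\Phi_j(z)+p_j\delta-\frac{d(p_j)}{c_j}\delta^2+O(|\delta|^3).
\end{equation}
Assume this for $j-1$, with $p=p_{j-1}$. By monotonicity we may apply \eqref{taylor} at level $j$ with
$$\Delta_\pm=\pm\delta-\kappa\delta^2/c_j,\qquad\Delta_0=p\delta-9d(p)\delta^2/c_j+O(|\delta|^3).$$
Here $\epsilon_1=\delta$ and $\epsilon_2=-p\delta+O(\delta^2)$. The coefficient of $\delta$ is $p_j:=x+(1-s)p\in[-1,1]$. The coefficient of $\delta^2/c_j$ is
$$a_1(x)+a_2(s)p^2-\kappa s-9(1-s)d(p),$$
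which is at most $-d(p_j)$ by Lemma \ref{poly}. The base case $j=0$ is the same computation with $s=1$ and $p=0$.

\emph{Unit steps.} Run a symmetric random walk $Y$ from $0$, with steps $\pm1/n$, until the time $\tau$ at which it reaches $\pm1$. Then $\E\tau=n^2$, and by symmetry $\E[\tau\mid Y_\tau]=n^2$. Apply \eqref{invariant} with $j=J$ at each step, and drop the term containing $d$. Optional stopping gives
$$\E\,\Phi(z+Y_\tau\ve-\tau n^{-2}\vk)\le\Phi(z)+O(1/n).$$
By Jensen's inequality conditional on $Y_\tau$, the left side is at least $\E\,\Phi(z+Y_\tau\ve-\vk)$. Now let $n\to\infty$. \qed
\end{proof}

\noindent{\bf The algorithm for one shift.} Start with $z=0$ and $V_0=0$. At step $t$:
\begin{enumerate}
\item Bet $\bt_t=\frac12[\Phi(z+\ve-\vk)-\Phi(z-\ve-\vk)]$, which lies in $[-1,1]$.
\item After seeing $b_t$, replace $z$ by $z+b_t\ve-\vk$.
\item Set $V_t=V(z)$, and raise every entry of $z$ that is below $V_t$ to $V_t$.
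\end{enumerate}
By convexity and Lemma \ref{drift}, for any $b_t\in[-1,1]$,
$$\Phi(z+b_t\ve-\vk)\le\tfrac{1+b_t}2\Phi(z+\ve-\vk)+\tfrac{1-b_t}2\Phi(z-\ve-\vk)\le\Phi(z)+b_t\bt_t .$$
Step 3 does not change $\Phi$, by Lemma \ref{raise}. Since $\Phi(0)\le0$ and $\Phi\ge V$, we conclude that $A_T\ge V_T$.

After step $s$, every entry of $z$ is at least $V_s$. Following the entry $(j,\sigma)$ through an interval $Y=b_{s+1}\ldots b_t$, with $\sigma$ the sign of $h(Y)$, gives
\begin{equation}\label{follow}
V_t\ge V_s+|h(Y)|-fc_j-\kappa|Y|/c_j .
\end{equation}
So for every partition,
\begin{equation}\label{oneshift}
A_T\ge\sum_i\Big(|h(X_i)|-\min_{j}\big(fc_j+\kappa|X_i|/c_j\big)\Big).
\end{equation}

\noindent{\bf Averaging over shifts.} Run this algorithm for each $\theta\in\{0,\frac1{64},\ldots,\frac{63}{64}\}$, with $c_J\ge8\sqrt T$, and average the $64$ bets. Fix a length $1\le\ell\le T$ and let $c^*=\sqrt{\kappa\ell/f}$. Then
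$$fc+\kappa\ell/c=2\sqrt{f\kappa\ell}\,\cosh\ln(c/c^*).$$
Since $1/9<c^*/3$ and $3c^*<8\sqrt\ell$, each shift has exactly one scale $c$ in $[c^*/3,3c^*)$. The corresponding $64$ values of $\ln(c/c^*)$ form an arithmetic progression in $[-\ln3,\ln3)$ with difference $g=(\ln3)/32$. The sum of $\cosh$ over this progression is a convex function of its first term. At the two extreme positions of the first term, $-\ln3$ and $-\ln3+g$, the sum equals $\sinh(\ln3)\coth(g/2)=\frac43\coth(g/2)$. The average penalty in \eqref{oneshift} for an interval of length $\ell$ is therefore at most
$$2\sqrt{f\kappa}\cdot\frac1{48}\coth\Big(\frac{\ln3}{64}\Big)\sqrt\ell\ <\ 2.68526\cdot1.21378\,\sqrt\ell\ <\ 3.2594\sqrt\ell .$$
This proves that $A_T\ge P_{3.2594}(b_1\ldots b_T)$ when $T$ is known.

\section{Algorithm and running time}

\subsection{Unknown horizon}\label{sec:any}

For each shift, begin with levels $0,\ldots,8$. After step $u=2^i$, for $i\ge1$, add level $8+i$ and set both of its entries to $u$. At step $t$ there are $O(\log t)$ levels, and the largest scale exceeds $8\sqrt t$. A step therefore takes $O(\log t)$ arithmetic operations and evaluations of $G_c$.

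By induction, $V_t$ and all entries of $z$ are at most $t$ after step $t$. So a new entry is at least $V_s+|h(b_{s+1}\ldots b_u)|$ for every $s\le u$. It follows that \eqref{follow} holds for every level present at step $t$, even one added after step $s$.

It remains to bound the increase in $\Phi$ caused by new levels. Applying \eqref{follow} to single steps at level $1$ gives $V_u\ge-6u$, so $0\le u-\Phi\le7u$ after step $u$. Since $r_2(s)\ge s^2/12$, adding a level of scale $c$ raises the potential by at most
$$\max_{s}\,(7us-cs^2/12)\le147u^2/c .$$
The total increase is at most $\sum_{i\ge1}147\cdot4^i/9^{7+i}<10^{-4}$. Hence $A_T\ge P_{3.2594}-10^{-4}\ge P_{3.26}$ at all times $T$. This completes the proof of Theorem \ref{main}.

\subsection{Approaching the optimal constant}\label{sec:near}

Let $\alpha_1(N)$ be the least $\alpha$ for which some algorithm has $A_t\ge P_\alpha(b_1\ldots b_t)$ for all bit sequences and all $1\le t\le N$. The minimum exists by compactness. It is nondecreasing in $N$, and at most $3.26$ by Theorem \ref{main}.

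\begin{lemma}\label{stop}
For $T\ge N$, $\ \alpha_0(N)\le\alpha_1(N)\le\alpha_0(T)+4\sqrt N/\lfloor T/N\rfloor$. In particular $\alpha_1(N)\le\alpha^*$.
\end{lemma}
\begin{proof}
The first inequality is clear. Put $\alpha=\alpha_0(T)$ and $\delta=4\sqrt N/\lfloor T/N\rfloor$. Let $S$ be a uniformly random string of $T$ bits. Every algorithm has mean payoff zero on $S$, so $\E P_\alpha(S)\le0$.

Let $\tau$ be a stopping time with $1\le\tau\le N$, and let $\mu=\E P_\alpha(S_{\le\tau})$. Cut successive pieces from $S$ using the rule $\tau$, for as long as at least $N$ bits remain. This produces $K\ge\lfloor T/N\rfloor$ pieces and a remainder shorter than $N$. Since $P_\alpha$ is superadditive under concatenation, Wald's identity gives $0\ge\mu\,\E K-\alpha\sqrt N$. So $\mu\le\delta$, and $\E P_{\alpha+\delta}(S_{\le\tau})\le0$.

We now use Cover's construction with optimal stopping. For a prefix $s$, let $U(s)$ be the maximum of $\E[P_{\alpha+\delta}(S_{\le\tau})\mid s]$ over stopping times with $\max(|s|,1)\le\tau\le N$. Then $U(\emptyset)\le0$, and $U(s)\ge P_{\alpha+\delta}(s)$ for nonempty $s$. For $|s|<N$, the values $U(s,1)$ and $U(s,-1)$ have average at most $U(s)$. They differ by at most $2$, because flipping a bit changes $P_{\alpha+\delta}$ by at most $2$. Betting $\frac12(U(s,1)-U(s,-1))$ thus earns at least $U(s)-U(\emptyset)$ on every prefix $s$. The last assertion follows by letting $T\to\infty$. \qed
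\end{proof}

Fix an integer $L\ge1$, and set $q=2^L$, $N=q^4$ and $\alpha=\alpha_1(N)$. Store an algorithm that attains $\alpha_1(N)$ as a table. In the rest of this section $C$ and $O(\cdot)$ denote absolute constants, and $\ell_i=|X_i|$. A \emph{strategy} receives inputs in $\{-1,0,1\}$ and may place bets outside $[-1,1]$. For an integer $k\ge0$ write $\beta=2^k/q$.

\begin{lemma}\label{rescale}
There is a strategy $\mathcal B_k$ with bets in $[-5,5]$, using $O(1)$ operations per step, whose payoff on any sequence of length at most $4^k$ is, for every partition, at least
$$\sum_i\big(|h(X_i)|-\alpha\sqrt{\ell_i}-C\beta-C\ell_i/2^k\big).$$
\end{lemma}
\begin{proof}
If $4^k\le N$, run the table on the nonzero inputs. Otherwise $m=2^k/q^2=\beta/q$ is an integer. Keep a running sum of the inputs. Whenever it reaches $\pm m$, emit a \emph{tick} with that sign and reset the sum to zero. Let $\xi_t$ be the sum after step $t$. Feed the ticks to the table, restart the table after every $N$ ticks, and always bet its current prediction.

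The payoff is within $m$ of $m$ times the payoff of the table. Suppose $X_i$ contains $\nu_i$ ticks. Their sum, multiplied by $m$, is within $2m$ of $h(X_i)$. There are at most $\sum_i\nu_i/N$ restarts, and each costs the table at most $\alpha\sqrt N$. So the payoff is at least
\begin{equation}\label{ticks}
\sum_i\big(|h(X_i)|-3m-\alpha m\sqrt{\nu_i}-\alpha m^2\nu_i/2^k\big).
\end{equation}
Put $g_t=\xi_{t-1}b_t/m\in[-1,1]$ and $H_i=|\sum_{t\in X_i}g_t|$. Summing the identity $(\xi_{t-1}+b_t)^2=\xi_t^2+m^2\mathbf 1[\text{tick at }t]$ over $X_i$ gives $m^2\nu_i\le\ell_i+m^2+2mH_i$. Consequently
$$m\sqrt{\nu_i}\le\sqrt{\ell_i}+m+\beta/2+H_i/q,\qquad m^2\nu_i/2^k\le\ell_i/2^k+m+H_i/q .$$
Thus \eqref{ticks} has the required form, apart from a loss of at most $8H_i/q$ on each $X_i$.

A side bet recovers this loss. Run projected gradient ascent \cite{Zink}: let $v_1=0$, and let $v_{t+1}$ be the point of $[-1,1]$ nearest to $v_t+2^{-k}g_t$. Telescoping $(v_t\mp1)^2$ shows that $\sum_{t\in X_i}v_tg_t\ge H_i-2\cdot2^k-\ell_i/2^{k+1}\ge H_i-3\cdot2^k$. Adding $8v_t\xi_{t-1}/(qm)$ to the bet therefore earns at least $8H_i/q-24\beta$ on $X_i$. \qed
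\end{proof}

Classify lengths $\ell$, and assign them an error, as follows:
$$E_k(\ell)=\begin{cases}\ell/\beta&\text{if }\ell\le\beta^2\quad(\emph{short}),\\ \beta+\ell/2^k&\text{if }\beta^2<\ell\le4^k\quad(\emph{middle}),\\ 2^k(1+\ln(\ell/4^k))&\text{if }\ell>4^k\quad(\emph{long}).\end{cases}$$

\begin{lemma}\label{gate}
Let $T>\beta^2$. There is a strategy $\mathcal C_k$, using $O(\log T)$ operations per step, whose payoff on any sequence of length $T$ is, for every partition, at least
$$\sum_{X_i\text{ middle}}\big(|h(X_i)|-\alpha\sqrt{\ell_i}\big)-C\mathcal E,\qquad\text{where }\mathcal E=\sum_iE_k(\ell_i).$$
\end{lemma}
\begin{proof}
Note that $\mathcal E\ge\beta$, and that $\mathcal E\ge2^k$ if $T>4^k$. Merge each maximal run of short intervals into a single \emph{gap}. In Lemma \ref{rescale} a gap of length $\ell$ costs $O(\beta+\ell/\beta)$, since $\sqrt\ell\le\beta+\ell/\beta$. Every gap except possibly the last is followed by a middle or long interval. So all gaps together cost $O(\mathcal E)$. If $T\le4^k$, we can therefore take $\mathcal C_k=\mathcal B_k$.

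Suppose $T>4^k$. Cut time into blocks of length $4^k$, the last possibly shorter, and restart $\mathcal B_k$ in each block. Let $y_t\in[-5,5]$ be its payoff at step $t$. Call a block \emph{idle} if it lies inside a long interval, and \emph{busy} otherwise. A long interval meets at most two busy blocks, and all other busy blocks are covered by short and middle intervals. So the number $n$ of busy blocks satisfies $n2^k=O(\mathcal E)$.

In each busy block apply Lemma \ref{rescale} to the pieces of the merged partition. The first and last pieces cost $O(2^k)$. Every other piece is an entire gap or an entire middle interval. Middle intervals meet only busy blocks, and $|h|$ is subadditive. Therefore
\begin{equation}\label{busy}
\sum_{t\text{ in busy blocks}}y_t\ge\sum_{X_i\text{ middle}}\big(|h(X_i)|-\alpha\sqrt{\ell_i}\big)-O(\mathcal E).
\end{equation}

To select the busy blocks online we use the product update of \cite{CMS} with a Markov prior, in the manner of \cite{HW}. The chain has states $0,\ldots,\lceil\log_2(T+1)\rceil$ and initial law $\pi_j\propto2^{-j}$. It is constant within blocks. At a block boundary, state $j$ is redrawn from $\pi$ with probability $2^{-j}$. Let $I_t$ indicate that the state at step $t$ is $0$. With $\eta=2^{-k}/10$ and expectations over the chain, put
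$$W_t=\E\prod_{u\le t}(1+\eta I_uy_u),\qquad\gamma_t=\frac1{W_{t-1}}\E\Big[I_t\prod_{u<t}(1+\eta I_uy_u)\Big].$$
The strategy $\mathcal C_k$ multiplies the bet of $\mathcal B_k$ by $\gamma_t$. This requires maintaining one weight per state. Since $W_t=W_{t-1}(1+\eta\gamma_ty_t)$, the payoff is at least $\eta^{-1}\ln W_T$.

Consider the path that is in state $0$ on busy blocks, and in state $j=\lceil\log_2(g+1)\rceil$ on the idle blocks of a long interval that contains $g\ge1$ of them. Let $\Pi$ be its probability. Each busy block contributes a factor of at least $1/2$ to $\Pi$. Each such long interval contributes at least $\pi_j(1-2^{-j})^{g-1}2^{-j}\ge1/(32g^2)$, and $g\le2\ell/4^k$ if its length is $\ell$. Hence $2^k\ln(1/\Pi)=O(\mathcal E)$. Keeping only this path, and using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we get
$$\eta^{-1}\ln W_T\ge\sum_{t\text{ in busy blocks}}y_t-25\eta n4^k-\eta^{-1}\ln(1/\Pi).$$
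Both error terms are $O(\mathcal E)$, so \eqref{busy} finishes the proof. \qed
\end{proof}

\begin{theorem}\label{lift}
For all $L$ and $T$ there is a deterministic algorithm that achieves $P_{\alpha'}$ on bit sequences of length $T$, where $\alpha'=\alpha_1(16^L)+C/L$. Given the table, it uses $O((L+\log T)\log T)$ operations per step.
\end{theorem}
\begin{proof}
Let $u_t$ be $1/L$ times the sum of the bets of $\mathcal C_k$ over all $k\ge0$ with $4^{k-L}<T$. Each length $1\le\ell\le T$ is middle for exactly $L$ of these $k$. Summing the three ranges separately gives $\sum_kE_k(\ell)=O(\sqrt\ell)$. By Lemma \ref{gate}, the bets $u_t$ earn at least $P_{\alpha'}$ on every input in $\{-1,0,1\}^T$.

We bring the bets into $[-1,1]$ by a standard reduction (see \cite{Cut}). Bet the point $\bt_t$ of $[-1,1]$ nearest to $u_t$. Pass the input $b_t'=0$ to the strategies if $u_tb_t>1$, and pass $b'_t=b_t$ otherwise. In each case $(\sigma-\bt_t)b_t\le(\sigma-u_t)b'_t$ for both $\sigma=\pm1$. Take $\sigma$ to be the sign of $h(X_i)$ on $X_i$, and sum over $t$. The right side sums to at most $\alpha'\sum_i\sqrt{\ell_i}$, and the left side to $\sum_i|h(X_i)|-A_T$. \qed
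\end{proof}

Theorem \ref{near} follows by taking $L=\lceil C/\epsilon\rceil$, since $\alpha_1(16^L)\le\alpha^*$ by Lemma \ref{stop}.

\begin{thebibliography}{99}

\bibitem{BCLL} Bubeck, S., Cohen, M.B., Lee, J.R., Lee, Y.T.: Metrical task systems on trees via mirror descent and unfair gluing. SODA (2019)

\bibitem{CMS} Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning 66 (2007)

\bibitem{CL} Coester, C., Lee, J.R.: Pure entropic regularization for metrical task systems. COLT (2019)

\bibitem{cover} Cover, T.: Behavior of sequential predictors of binary sequences. Transactions of the Fourth Prague Conference on Information Theory (1965)

\bibitem{Cut} Cutkosky, A.: Parameter-free, dynamic, and strongly-adaptive online learning. ICML (2020)

\bibitem{DGS} Daniely, A., Gonen, A., Shalev-Shwartz, S.: Strongly adaptive online learning. ICML (2015)

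\bibitem{HLPR} Harvey, N.J.A., Liaw, C., Perkins, E., Randhawa, S.: Optimal anytime regret with two experts. FOCS (2020). arXiv:2002.08994

\bibitem{HW} Herbster, M., Warmuth, M.: Tracking the best expert. Machine Learning 32 (1998)

\bibitem{JOWW} Jun, K.-S., Orabona, F., Wright, S., Willett, R.: Improved strongly adaptive online learning using coin betting. AISTATS (2017)

\bibitem{KP} Kapralov, M., Panigrahy, R.: Prediction strategies without loss. NIPS (2011)

\bibitem{NP} Neveu, J., Pitman, J.: Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. S\'eminaire de Probabilit\'es XXIII (1989)

\bibitem{PP} Panigrahy, R., Popat, P.: Optimal amortized regret in every interval. UAI (2014). arXiv:1304.7577

\bibitem{reset} Pasteris, S., Hicks, C., Mavroudis, V., Herbster, M.: Online convex optimisation: the optimal switching regret for all segmentations simultaneously. NeurIPS (2024). arXiv:2405.20824

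\bibitem{RY} Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd edn. Springer (1999)

\bibitem{Taylor} Taylor, H.M.: A stopped Brownian motion formula. Annals of Probability 3 (1975)

\bibitem{Zink} Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. ICML (2003)

\end{thebibliography}

\appendix

\section{The limit of $\alpha_0$}\label{sec:limit}

This appendix proves Theorem \ref{limit}.

\subsection{Convergence}

For part (a) we may assume $T\ge256$. Let $L$ be the largest integer with $16^L\le\sqrt T$. Theorem \ref{lift} holds for every horizon, so together with Lemma \ref{stop} it gives
$$\alpha^*\le\alpha_1(16^L)+C/L\le\alpha_0(T)+O(T^{-1/4})+O(1/\log T).$$
Each $\alpha_0(T)$ can be computed to any accuracy by a finite search over bets, so $\alpha^*$ is computable.

For part (b), Lemma \ref{stop} provides, for every $N$, an algorithm that achieves $P_{\alpha^*}$ at all times up to $N$. There are countably many prefixes and all bets lie in $[-1,1]$. So a subsequence of these algorithms converges on every prefix, and the limit achieves $P_{\alpha^*}$ at all times.

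\subsection{Lower bound}

Let $B$ be a standard Brownian motion.

\begin{lemma}\label{brown}
Let $\tau$ be a stopping time with $\E\sqrt\tau<\infty$. Let $0=t_0\le\cdots\le t_n=\tau$ be random times, not necessarily stopping times. Then
$$Z=\sum_{i=1}^n\big(|B_{t_i}-B_{t_{i-1}}|-\alpha^*\sqrt{t_i-t_{i-1}}\big)$$
satisfies $\E Z\le0$.
\end{lemma}
\begin{proof}
Each time $B$ has moved by $\pm\epsilon$, feed the sign of the move to the algorithm of part (b). Let $H_t\in[-1,1]$ be its current bet, and put $Y_\epsilon=\int_0^\tau H\,dB$. The Burkholder--Davis--Gundy inequality \cite[Ch.~IV]{RY} states that $\E\sup_t|M_t|\le C\,\E\langle M\rangle_\infty^{1/2}$ for continuous local martingales starting at zero. It shows that $Z$ is integrable and that $\E Y_\epsilon=0$. It also bounds the $L^1$ norm of the part of $Y_\epsilon$ after time $K$ by $C\,\E\sqrt{(\tau-K)_+}$. The part before time $K$ has second moment at most $K$. Hence the $Y_\epsilon$ are uniformly integrable.

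If $\nu_i$ moves end in $(t_{i-1},t_i]$, the guarantee of the algorithm gives
$$Y_\epsilon\ge\sum_i\big(|B_{t_i}-B_{t_{i-1}}|-3\epsilon-\alpha^*\epsilon\sqrt{\nu_i}\big).$$
The durations of the moves are i.i.d.\ with mean $\epsilon^2$. By scaling and the functional law of large numbers, $\epsilon^2\nu_i\to t_i-t_{i-1}$ in probability as $\epsilon\to0$. So $(Z-Y_\epsilon)_+\to0$ in probability, and therefore in $L^1$. \qed
\end{proof}

We use the following classical facts (see \cite[Ch.~XII]{RY} and \cite{Taylor}). The excursions of $B$ below its running maximum, indexed by the value of the maximum, form a Poisson point process. Their lifetimes account for all the elapsed time. Let $\mathbf n$ be the intensity measure, $\zeta$ the lifetime, and $\zeta_y$ the time taken to reach depth $y$. For $s,y>0$,
\begin{align*}
\mathbf n(\text{depth}\ge y)&=1/y,\\
\mathbf n(1-e^{-s^2\zeta/2};\ \text{depth}<y)&=s\coth(sy)-1/y,\\
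\mathbf n(e^{-s^2\zeta_y/2}\mid\text{depth}\ge y)&=sy/\sinh(sy).
\end{align*}
We draw two consequences. First, $v\coth v-1=\sum_{j\ge1}2v^2/(v^2+\pi^2j^2)$. So on $\{\text{depth}<y\}$ the measure of $\zeta$ is $2/y$ times the sum of the exponential laws with means $2y^2/(\pi j)^2$. Second, $\sqrt z=\sqrt{2/\pi}\int_0^\infty(1-e^{-s^2z/2})s^{-2}ds$ and $\int_0^\infty(1-s/\sinh s)s^{-2}ds=\ln2$. So
$$\mathbf n\big(\sqrt{\zeta_y}\mid\text{depth}\ge y\big)=\chi y,\qquad\text{where }\chi=\sqrt{2/\pi}\,\ln2<0.5531 .$$

Let $\xi$ be exponential with mean one, and for $\gamma>0$ define
$$\psi(\gamma)=2\sum_{j\ge1}\E\Big[\sqrt{1+2\gamma^2\xi/(\pi j)^2}-1\Big].$$
This function is continuous and increasing. From $\sqrt{1+v}-1\le v/2-v^2/8+v^3/16$ for $v\ge0$ we get
$$\psi(\gamma)\le\gamma^2/3-\gamma^4/45+2\gamma^6/315 .$$
Hence $1.1\chi+\psi(1.1)<0.609+0.383<1$. We can therefore fix $\gamma>1.1$ with $\chi\gamma+\psi(\gamma)=1$. Write $\psi=\psi(\gamma)$. We will show that $\alpha^*\ge2\gamma$.

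\medskip\noindent{\bf The partition.}
We cut the path into legs that alternately rise and fall. The construction follows that of Neveu and Pitman \cite{NP}, except that the threshold for a reversal grows with the age of the leg. Leg $i$ starts at time $g_i$ and is recognized at a stopping time $\tau_i>g_i$. Take $g_0=0$ and $\tau_0=1$, and declare leg $0$ to be rising.

Suppose leg $i$ is rising; the falling case is symmetric. For $t\ge\tau_i$, let $m_t$ be the last time at which $B$ attains its maximum over $[\tau_i,t]$. Let $\tau_{i+1}$ be the first $t$ with
$$B_{m_t}-B_t=\gamma\sqrt{m_t-g_i},$$
and let $g_{i+1}=m_{\tau_{i+1}}$. Put
$$F_i=\sqrt{\tau_i-g_i},\qquad D_i=\sqrt{g_{i+1}-g_i},\qquad I_i=|B_{g_{i+1}}-B_{\tau_i}| .$$

Condition on the path up to $\tau_i$. Let $\ell_x$ be the age of the leg when the maximum has risen by $x$, with $\ell_x$ frozen at $D_i^2$ once the leg has ended. At age $\ell$ the leg ends at rate $1/(\gamma\sqrt\ell)$ per unit of $x$. By the first consequence above, the excursions that do not end it increase $\sqrt\ell$ at the mean rate
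$$\mathbf n\big(\sqrt{\ell+\zeta}-\sqrt\ell;\ \text{depth}<\gamma\sqrt\ell\big)=\psi/\gamma .$$
The compensation formula for Poisson point processes gives
$$\E\sqrt{\ell_x}=F_i+\frac\psi\gamma\,\E\min(x,I_i),\qquad\E[D_i;\ I_i\le x]=\frac1\gamma\,\E\min(x,I_i),$$
where $I_i=\infty$ if the leg never ends. The second quantity is at most the first, so $\E\min(x,I_i)\le\gamma F_i/(1-\psi)$. Thus the leg ends almost surely. Letting $x\to\infty$ yields
$$\E D_i=\frac{F_i}{1-\psi}=\frac{F_i}{\chi\gamma},\qquad\E I_i=\gamma\,\E D_i .$$
By the second consequence, $\E F_{i+1}=\chi\gamma\,\E D_i=F_i$.

Since $F_0=1$, the unconditional means are $\E F_i=1$, $\E D_i=1/(\chi\gamma)$ and $\E I_i=1/\chi$ for all $i$. For $i\ge1$, leg $i$ has absolute height $\gamma D_{i-1}+I_i$, whose mean is $2/\chi$.

Now cut $[0,\tau_{n+1}]$ into legs $0,\ldots,n$ and the remainder $[g_{n+1},\tau_{n+1}]$. We have $\E\sqrt{\tau_{n+1}}\le\sum_{i\le n}\E D_i+\E F_{n+1}<\infty$, so Lemma \ref{brown} applies and gives
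$$\frac{2n}\chi\le\alpha^*\Big(\frac{n+1}{\chi\gamma}+1\Big).$$
Letting $n\to\infty$, we obtain $\alpha^*\ge2\gamma>2.2$. This proves part (c).

\end{document}
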